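# A short proof of the complexity bound for adaptive restarts of OGM-G

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pletnev's method ALGM restarts the fast gradient method OGM-G while estimating both the Lipschitz constant of the gradient and the strong convexity constant. The main theorem about it claims an optimal complexity bound with constant $8\sqrt2$. This note gives a short, self-contained proof of that bound, with constant 11, after correcting one rule of the method. A correction is necessary: on an explicit function of one variable the printed method never converges. The rate of OGM-G is proved from scratch, by averaging tangent planes and taking one difference of squares. The bound for ACGM, the version with known Lipschitz constant, follows without changing that method.

**Keywords:** fast gradient method, gradient norm, restarts, adaptivity.

## 1. Introduction

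This note concerns first-order methods that make the gradient of a smooth strongly convex function small.

The method OGM-G does this at the optimal rate, but its step depends on the Lipschitz constant $L$ of the gradient, and the required number of steps depends on the strong convexity constant $\mu$. Both are usually unknown. The method ALGM of [Pletnev, 2020] guesses them and revises the guesses at restarts. The main result of that paper, Theorem 3, says that ALGM with update factor $\beta=4$ reaches $\|\nabla f\|\le\varepsilon$ within

$$8\sqrt2\,\sqrt{L/\mu}\,\Bigl(3K+\log_2\frac L{L_0}\Bigr)\tag{1}$$

gradient evaluations and twice as many function evaluations. Here $L_0$ is the initial guess for $L$, and $K$ is the required number of halvings of the gradient norm.

The argument given there quotes the rate of OGM-G and applies it to every run that passes the usual descent test. This step is invalid, and **the theorem is false for the algorithm as printed** (Section 6.3). Below, (1) is proved for the same algorithm with one rule changed, namely the reaction to a completed run that fails to halve the gradient norm.

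The proof has two parts. Section 4 shows that OGM-G satisfies an inequality between computable quantities whenever the guess for $L$ is large enough. Section 6.2 uses this inequality to decide which guess to revise, so that every run halves the gradient norm, doubles the guess for $L$, or doubles the number of steps. It then remains to count runs of three kinds.

## 2. Definitions and assumptions

The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz in the Euclidean norm, and $f^*=\min f$. Put $\kappa=L/\mu\ge1$.

Only three textbook inequalities are used [Nesterov, 2004, Section 2.1]. For all $x,u$ and all $M\ge L$,

$$f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2\mu},\tag{2}$$

$$f\Bigl(x-\frac{\nabla f(x)}M\Bigr)\le f(x)-\frac{\|\nabla f(x)\|^2}{2M},\tag{3}$$

$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\frac{\|\nabla f(u)-\nabla f(x)\|^2}{2M}.\tag{4}$$

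A method starts at $x^0$, with $\|\nabla f(x^0)\|>\varepsilon$, and stops once its current point satisfies $\|\nabla f(x)\|\le\varepsilon$. The number of halvings is

$$K=\bigl\lceil\log_2(\|\nabla f(x^0)\|/\varepsilon)\bigr\rceil .$$

A *run* is one execution of OGM-G from the current point. A completed run is *successful* if it at least halves the gradient norm. Its last point becomes the current point whenever its gradient norm is smaller.

A *stage* consists of consecutive runs up to the next success, or up to the stop. Thus there are at most $K$ stages, and every run is preceded by at most $K-1$ successes.

## 3. Literature review

ACGM and ALGM come from [Pletnev, 2020]; all references here are to the preprint. The idea of restarting with a revised guess for $\mu$, and backtracking on $L$, are due to Nesterov; see [Nesterov, 2013].

OGM-G and its rate were found by performance estimation in [Kim, Fessler, 2021]. The shortest analysis known to me is the Lyapunov argument of [Lee, Park, Ryu, 2021], restated in [Grimmer, Shu, Wang, 2026, Section 2.2]; see also [Yoon et al., 2026]. It needs an auxiliary sequence of iterates and an inner product involving the final point, weighted by $\theta_i^{-4}$. Section 4 uses the same instances of (4), and the same values $f-\frac1{2L}\|\nabla f\|^2$, but needs neither of those two devices. The rate is not new; only its derivation is.

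The work closest to that derivation is [Florea, 2024], which explains OGM-G through an averaged gradient and obtains its key identity by expanding double sums. Here whole tangent planes are averaged, and the identity becomes a difference of two squares. Averaged planes and their linearization errors are standard in bundle methods [Kiwiel, 1983]. They are applied to the related method OGM in [Grimmer, Wang, 2026].

The difficulty of combining optimized methods with backtracking is discussed in [Park, Ryu, 2024], where different iterations are designed for that purpose. The example in Section 6.3 is in the spirit of the piecewise quadratic heavy-ball example of [Lessard, Recht, Packard, 2016].

The order $O(\sqrt\kappa\,K)$ without knowledge of $L$ and $\mu$ is also attained in [Lan, Ouyang, Zhang, 2023]. That method restarts a sequence of regularized subproblems, each solved by an accelerated method. No subproblems are needed below.

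## 4. The base algorithm

### 4.1. OGM-G

Given $N\ge1$, define numbers $\theta_i\ge1$ by

$$\theta_N=1,\qquad \theta_i^2-\theta_i=\theta_{i+1}^2\quad(1\le i<N),\qquad \theta_0^2-\theta_0=2\theta_1^2 .$$

Since $(\theta_i-\frac12)^2>\theta_{i+1}^2$, we have $\theta_1\ge(N+1)/2$. Hence

$$\theta_0^2-1\ge2\theta_1^2\ge(N+1)^2/2.\tag{5}$$

A run with parameters $M,N$ starts at $y_0=x_0$. With $g_i=\nabla f(x_i)$, it computes for $i=0,\dots,N-1$

$$y_{i+1}=x_i-g_i/M,\qquad x_{i+1}=y_{i+1}+\beta_i(y_{i+1}-y_i)+\gamma_i(y_{i+1}-x_i),$$

where

$$\gamma_i=\frac{2\theta_{i+1}-1}{2\theta_i-1},\qquad \beta_i=\Bigl(1-\frac1{\theta_i}\Bigr)\gamma_i .$$

### 4.2. Estimates

Let $M\ge L$. Replacing $f$ by $f/M$, we may assume $M=1$. For $0\le i\le N$ put $z_i=x_i-g_i$, so that $z_i=y_{i+1}$ for $i<N$. Define the affine functions

$$h_i(z)=f(x_i)-\tfrac12\|g_i\|^2+\langle g_i,z-z_i\rangle .$$

Inequality (4) with $x=x_i$, $u=x_j$ says exactly that

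$$h_i(z_j)\le h_j(z_j).\tag{6}$$

Average these functions, starting from a constant:

$$A_0\equiv h_N(z_N),\qquad A_{i+1}=A_i+\frac{h_i-A_i}{\theta_i}\quad(0\le i\le N).$$

By (6), $A_i(z_N)\le h_N(z_N)$ for all $i$. Let $m_i$ be the slope of $A_i$. Then $m_0=0$ and $m_{N+1}=g_N$.

The momentum of OGM-G is a multiple of this slope:

$$y_i-x_i=(2\theta_i-1)m_i .$$

Indeed, this holds for $i=0$, and by induction

$$y_{i+1}-x_{i+1}=\beta_i(y_i-x_i)+(\beta_i+\gamma_i)g_i=(2\theta_{i+1}-1)\Bigl(m_i+\frac{g_i-m_i}{\theta_i}\Bigr).$$

Consequently, for $1\le i\le N$,

$$g_i-m_i=\theta_i(m_{i+1}-m_i),\qquad z_{i-1}-z_i=g_i+(2\theta_i-1)m_i=\theta_i(m_{i+1}+m_i).\tag{7}$$

Consider the squared slope plus the scaled linearization error:

$$P_i=\|m_i\|^2+\frac{(h_{i-1}-A_i)(z_{i-1})}{\theta_i^2},\qquad 1\le i\le N.$$

By (6), replacing $h_{i-1}$ with $h_i$ does not increase this expression. The function $h_i-A_i$ has slope $g_i-m_i$, so (7) gives

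$$P_i\ge\|m_i\|^2+\langle m_{i+1}-m_i,\,m_{i+1}+m_i\rangle+\frac{(h_i-A_i)(z_i)}{\theta_i^2}=\|m_{i+1}\|^2+\frac{(h_i-A_i)(z_i)}{\theta_i^2}.$$

For $i=N$ the right side is at least $\|g_N\|^2$. For $i<N$ it equals $P_{i+1}$, because

$$h_i-A_{i+1}=(1-1/\theta_i)(h_i-A_i),\qquad \theta_{i+1}^2=(1-1/\theta_i)\theta_i^2 .$$

The first of these identities also holds at $i=0$, where $m_1=g_0/\theta_0$ and $2\theta_1^2=(1-1/\theta_0)\theta_0^2$. Therefore

$$\|g_N\|^2\le P_1=\frac{\|g_0\|^2+2h_0(z_0)-2h_N(z_N)}{\theta_0^2}=\frac{2\bigl(f(x_0)-f(x_N)\bigr)+\|g_N\|^2}{\theta_0^2}.$$

Applying (5) and restoring $M$ proves the following.

**Theorem 1.** *If $M\ge L$, a run of OGM-G satisfies*

$$(N+1)^2\,\|\nabla f(x_N)\|^2\le4M\bigl(f(x_0)-f(x_N)\bigr).\tag{8}$$

Inequality (8) can be checked without knowing $L$, $\mu$ or $f^*$. Suppose that a run with any $M>0$ satisfies (8) but is unsuccessful. Then (2) gives $(N+1)^2\|g_0\|^2/4<2M\|g_0\|^2/\mu$, that is,

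$$N+1<\sqrt{8M/\mu}.\tag{9}$$

## 5. Adaptivity in the strong convexity constant

### 5.1. ACGM

Here $L$ is known and $M=L$. ACGM multiplies its guess $\mu_k$ by 4 before each stage and divides it by 4 after each unsuccessful run.

In terms of the run length $\rho=\sqrt{8L/\mu_k}$, it starts with $\rho=\sqrt{2L/\mu_0}$, halves $\rho$ after a success, and doubles $\rho$ otherwise. The source leaves the rounding unspecified; take $N=\max\{1,\lfloor\rho\rfloor\}$. A run needs $N$ new gradients.

### 5.2. Estimates

Let $\mu\le\mu_0\le L$, which includes the recommended choice $\mu_0=L$. By Theorem 1 and (9), $\rho$ is doubled only when $\rho<\sqrt{8\kappa}$. Hence $\rho<4\sqrt{2\kappa}$ throughout.

Within a stage $\rho$ doubles from run to run. So its runs with $\rho\ge1$, together with its successful run, cost at most $8\sqrt{2\kappa}-1$ gradients.

Any other run is an unsuccessful one with $\rho<1$ and costs one gradient. It undoes an earlier halving, since initially $\rho>1$, so there are at most $K-1$ such runs. Adding the gradient at $x^0$ gives the bound of Theorem 2 in [Pletnev, 2020].

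**Theorem 2.** *If $\mu\le\mu_0\le L$, ACGM stops after at most $8\sqrt2\,K\sqrt\kappa$ gradient evaluations.*

## 6. Adaptivity in the Lipschitz constant

### 6.1. ALGM and its correction

ALGM is conveniently described by the trial constant $M$ and the run length $\rho$. In the notation of the source, $\rho=\sqrt{8L_{k-1}/\mu_k}$. Initially

$$M=L_0/2,\qquad\rho=\sqrt{2L_0/\mu_0}.$$

Each run uses $M$ and $N=\lceil\rho\rceil$. It is aborted as soon as the descent test (3) fails at one of the points $x_0,\dots,x_{N-1}$. The parameters are then updated as follows.

1. After an aborted run, double $M$.
2. After a successful run, halve $M$ and $\rho$.
3. After a completed but unsuccessful run, double $\rho$ and begin a new search for $M$ from half of the stored estimate of $L$.

Rule 3 always attributes the failure to the guess for $\mu$. Let ALGM\* be the same method with rule 3 replaced by:

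> **3\*.** After a completed but unsuccessful run, double $\rho$ if (8) holds, and double $M$ if it does not.

In particular, $M$ is now halved only once per stage. The count in the source also relies on the estimate of $L$ falling by at most a factor of 2 per stage.

### 6.2. Estimates

Assume $L_0\le L$ and $L_0/\kappa\le\mu_0\le L$. This covers $\mu_0=L_0$ and every $\mu_0\in[\mu,L]$. Write

$$s=\sqrt\kappa,\qquad\lambda=\log_2(L/L_0),\qquad R=8s-2 .$$

*The parameters stay bounded.* By (3) and Theorem 1, $M$ is doubled only when $M<L$. So $M<2L$ always.

By (9), a run that doubles $\rho$ has $\rho\le N<4s-1=R/2$, and the next run has at most $2N<R$ steps. The first run has $N<\sqrt2\,s+1<R$. So $N<R$ always.

*There are few doublings.* Suppose $M$ has been doubled $a$ times and $\rho$ has been doubled $b$ times. Each has been halved at most $K-1$ times, and initially $\rho\ge2^{-\lambda/2}$. Thus

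$$2^{a-K+1}L_0/2<2L,\qquad 2^{b-K+1-\lambda/2}<8s .$$

Since $\log_2s\le s$, this gives

$$a<K+1+\lambda,\qquad b<K+2+s+\lambda/2 .$$

In particular, the method stops.

*The total cost.* The runs that succeed or double $M$ cost at most $R(K+a)$ gradients.

Within one stage, the runs that double $\rho$ have values of $\rho$ in geometric progression with ratio 2, all below $R/2$. These values sum to less than $R$. Allowing for rounding, all runs that double $\rho$ cost at most $RK+b$.

Together with the gradient at $x^0$, the total is

$$1+R(2K+a)+b\ \le\ (8s-2)(3K+1+\lambda)+K+3+s+\frac\lambda2\ \le\ s(24K+9+8\lambda)\ \le\ 11s(3K+\lambda).$$

A run needs at most $2N$ new function values, at its points $x_i$ and $y_i$. Since $11<8\sqrt2$, the bound (1) follows.

**Theorem 3.** *Let $L_0\le L$ and $L_0/\kappa\le\mu_0\le L$. Then ALGM\* finds a point with $\|\nabla f(x)\|\le\varepsilon$ after at most*

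$$11\sqrt{L/\mu}\,\Bigl(3K+\log_2\frac L{L_0}\Bigr)$$

*gradient evaluations and at most twice that number of function evaluations.*

The source leaves the rounding of $K$ and the range of the initial guesses implicit. Some such conventions are needed: for example, (1) is negative for large $L_0$. For arbitrary $L_0,\mu_0>0$, Theorem 3 applies with $\max\{L,L_0,\mu_0\}$ and $\min\{\mu,\mu_0\}$ in place of $L$ and $\mu$.

The proof uses the descent test only through the fact that it passes when $M\ge L$. The test can therefore be dropped, leaving one new function value per run.

### 6.3. Illustration: the uncorrected method fails

This subsection is not used in the proofs above. It shows that the original statement cannot be proved as it stands.

Let $\eta=10^{-4}$. Define $f:\mathbb R\to\mathbb R$ by $f(0)=0$ and

$$f'(x)=\frac{3x-1}4\quad(x\le-\eta),\qquad f'(0)=0.9\,\eta,\qquad f'(x)=x\quad(x\ge\eta),$$

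with $f'$ linear on $[-\eta,0]$ and on $[0,\eta]$. The slopes of $f'$ lie between $\mu=0.1$ and $L=2502$. Integration gives

$$\frac{y^2}2\le f(y)\le\frac{y^2}2+\eta^2\quad(y\ge0),\qquad f(-p)\ge\frac{3p^2}8+\frac p4-\frac\eta2\quad(p\ge\eta).\tag{10}$$

Take $x^0=0.42$, $L_0=1$ and $\mu_0=1/8$. These satisfy the assumptions of Theorem 3, and initially $\rho=4$.

A run from $x^0$ with $M=1/2$ is aborted at once, because $f(-0.42)>0>f(0.42)-0.42^2$. Now consider a run from $x^0$ with $M=1$ and any even $N\ge4$.

*Coefficients.* We have $\theta_{N-1}=1.618\ldots$, $\theta_{N-2}=2.193\ldots$ and $\theta_{N-3}=2.749\ldots$. For $1\le i<N$,

$$\gamma_i=\frac{2\theta_{i+1}-1}{\sqrt{1+4\theta_{i+1}^2}},$$

which increases with $\theta_{i+1}$. Hence

$$0.66\le\gamma_i\le1,\quad 0.35\le\beta_i\le1\quad(1\le i\le N-2),\qquad \gamma_{N-1}\ge0.447,\quad\beta_{N-1}\ge0.17 .$$

Also $\beta_0+\gamma_0=(2\theta_1-1)/\theta_0\in[1,2]$. The lower bound here is equivalent to $\theta_1^2-3\theta_1+1\ge0$, which holds because $\theta_1>2.7$.

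*Descent tests.* From a point $x\ge\eta$ the gradient step leads to $0$, and (3) holds by (10). From $x=-p$ with $0.42\le p\le1$ it leads to $(1-p)/4$. By (10), inequality (3) then holds with margin at least

$$\frac{3p^2}8+\frac p4-\frac{(1+3p)^2}{32}-\frac{(1-p)^2}{32}-\eta=\frac{p^2+2p-1}{16}-\eta>0 .$$

*Iterates.* We claim that for every odd $i$,

$$y_i=0,\qquad x_i=-p\ \text{ with }\ p\in[0.42,1].$$

This holds for $i=1$, since $x_1=-0.42(\beta_0+\gamma_0)$. If it holds for some $i$, then

$$y_{i+1}=\frac{1-p}4,\qquad x_{i+1}=\frac{(1+\beta_i)(1-p)+\gamma_i(1+3p)}4 .$$

For $i\le N-3$ this gives $(2.01+0.63p)/4\le x_{i+1}\le(3+p)/4$. So $y_{i+2}=0$ and $x_{i+2}=-p'$, where

$$p'=\beta_{i+1}\frac{1-p}4+\gamma_{i+1}x_{i+1},\qquad 0.42<\frac{1.6766+0.0658\,p}4\le p'\le1 .$$

This proves the claim. For $i=N-1$ the same formula gives

$$x_N\ge\frac{1.617+0.171\,p}4>0.42 .$$

Thus the run passes every descent test and ends with a larger gradient than it started with. The current point does not change, and the stored estimate of $L$ remains 1. ALGM therefore repeats these two runs with $N=4,8,16,\dots$ forever. Every point it generates, including the points $y_i$, lies outside $(-0.42,0)$.

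**Theorem 4.** *For this smooth strongly convex function and these initial data, every point generated by the uncorrected ALGM satisfies $|f'(x)|\ge9\cdot10^{-5}$. Hence Theorem 3 of [Pletnev, 2020] fails for every smaller $\varepsilon$.*

The completed runs in this example have $f(x_N)>f(x_0)$ and so violate (8). ALGM\* doubles $M$ after the first of them.

## 7. Conclusion

The bound (1) holds, with 11 in place of $8\sqrt2$, once an unsuccessful run is checked against (8) and the estimate of $L$ is lowered only after a success. For the printed algorithm the bound is false. The bound for ACGM needs no change to that method. Its refinement by local strong convexity constants, Theorem 1 of the source, is not considered here.

Beyond the textbook inequalities (2)–(4), the proof consists of the difference of squares supplied by (7) and a count of three kinds of runs.
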